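\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Var}{\mathrm{Var}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Non-vanishing of Laguerre cells along the entropic path and the weak Ma--Trudinger--Wang condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solutions of entropic semi-discrete optimal transport trace a curve governed by an ordinary differential equation, and Laguerre cells have been observed to disappear along it. We ask for which costs there is a time, the same for all target measures, after which no cell of the normalized potential disappears. For a continuous positive source density and strictly $c$-convex domains, we prove that this happens if and only if the cost satisfies the weak Ma--Trudinger--Wang condition. Equivalently, this condition holds exactly when the entropic potentials of all targets are $c$-concave below a common positive level of regularization. We also bound the mass of each cell from below, with constants independent of the target. An example shows that continuity of the source density cannot be replaced by upper and lower bounds.
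\end{abstract}

\section{Introduction}

Optimal transport (OT) looks for the cheapest coupling of two probability measures for a given cost $c$; see \cite{Vil}. Two of the main tools for computing it are entropic regularization \cite{Cut} and the semi-discrete formulation \cite{MT}. In the latter, the source $\rho$ has a density, the target $\mu=\sum_{i=1}^N\mu_i\delta_{y_i}$ is finitely supported, and the solution is a partition of the source into Laguerre cells. Nenna, Omarov and Pass \cite{NOP} combine the two by considering
\begin{equation}\label{primal}
\min_{\gamma\in\Pi(\rho,\mu)}\ t\int c\,\dd\gamma+(1-t)\,\mathrm{Ent}\Big(\gamma\ \Big|\ \rho\otimes\sum_i\delta_{y_i}\Big),\qquad t\in[0,1].
\end{equation}
Building on Delalande \cite{Del}, they characterize the curve $t\mapsto\psi(t)$ of dual solutions by a well-posed ordinary differential equation (ODE).

It is suggested in \cite{NOP,CNOP} that this curve be used to initialize Newton's method. The damped Newton algorithm of Kitagawa, M\'erigot and Thibert \cite{KMT} must start from a potential whose cells all have positive mass, and its convergence estimates depend on the smallest mass; see also \cite{Mey}. However, \cite[Figure 1]{NOP} shows cells vanishing along the curve. For a fixed target they must reappear as $t\to1$, and for the quadratic cost this can be quantified using \cite{ANS,Del}. The time obtained in this way depends on the number, positions and weights of the target points.

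In this paper we ask whether there is a time $t_0<1$ which works \emph{for all targets at once}. After an explicit normalization of $\psi(t)$, we show that the answer is yes precisely when $c$ satisfies the weak Ma--Trudinger--Wang (MTW) condition from the regularity theory of optimal maps \cite{MTW,TW,Loe}. In that case, if $\delta_i$ is the distance from $y_i$ to the other target points, the $i$-th cell has mass at least
\[
\kappa\,[\delta_i(\mu_i+1-t)]^n\quad\text{for all }t\ge t_0,\qquad\text{and at least}\quad\kappa\,\mu_i\quad\text{if also }1-t\le\delta_i\mu_i .
\]
Here $n$ is the dimension, and neither $t_0$ nor $\kappa$ depends on the target (Theorem \ref{thm:main}). The reason is that the entropic potential is exactly $c$-concave for $t\ge t_0$.

The closest earlier results concern the structure of the class of $c$-concave functions. Figalli, Kim and McCann \cite{FKM} proved that this class is convex if and only if $c$ has non-negative cross-curvature, a condition stronger than weak MTW; see \cite{MZ,LTV} for extensions. When a convexity property of this kind is available, the $c$-concavity of entropic potentials reduces to Jensen's inequality and holds for every source. No such argument can work under weak MTW, because the conclusion then fails for some source densities bounded above and below (Proposition \ref{prop:rough}). The Hessian of the potential contains a positive variance term and a curvature term which can be negative and of the same order $1-t$. We compare the two constants by means of a rigidity property of the equality case in Loeper's maximum principle. Weak MTW was used in entropic OT by Bernton, Ghosal and Nutz \cite{BGN}, to study a large deviations rate function, but to our knowledge the characterization given here is new. Its necessity part adapts an argument of Loeper \cite{Loe}.

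\paragraph{Overview of the paper}
Section \ref{sec:setting} fixes the setting and presents the geometric facts we need. Section \ref{sec:hess} proves a Hessian bound which is uniform in the target, and Section \ref{sec:main} deduces the characterization and the mass estimates. Section \ref{sec:ex} treats powers of the Euclidean distance and a discontinuous source. The rigidity property is proved in Appendix \ref{app}.

\section{Entropic potentials and Laguerre cells}\label{sec:setting}

Let $X,\Omega\subset\R^n$ be non-empty compact sets, each the closure of its interior. Targets are probability measures on $\Omega$. We write
\[
b=-c,\qquad p_y(x)=\nabla_yb(x,y),\qquad q_x(y)=\nabla_xb(x,y),
\]
and make the following hypotheses unless stated otherwise:
\begin{itemize}
\item[(H1)] $\rho\in\mathcal P(X)$ has a continuous, strictly positive density;
\item[(H2)] $c$ is $\mathcal C^4$ near $X\times\Omega$, $\det D^2_{xy}c\ne0$ on $X\times\Omega$, and all the maps $p_y:X\to\R^n$ and $q_x:\Omega\to\R^n$ are injective;
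\item[(H3)] all the sets $X_y=p_y(X)$ and $\Omega_x=q_x(\Omega)$ are strictly convex, that is, convex with no segment in their boundary.
\end{itemize}
By compactness, $p_y$ and $q_x$ are uniformly bi-Lipschitz. The letters $C$ and $\kappa$ denote positive constants depending only on $c,X,\Omega,\rho$, which may change from line to line.

For a target $\mu=\sum_{i=1}^N\mu_i\delta_{y_i}$, with $N\ge2$ distinct points and positive weights, the dual solution $\psi(t)$ of \eqref{primal} minimizes
\[
\Phi(\psi,t)=(1-t)\int_X\log\Big[\sum_ke^{\frac{\psi_k-tc(x,y_k)}{1-t}}\Big]\dd\rho(x)-\sum_k\psi_k\mu_k .
\]
For $t\in(0,1)$ we set
\begin{equation}\label{w}
\boxed{\ \beta=\frac t{1-t},\qquad w_i(t)=\frac{\psi_i(t)-(1-t)\log\mu_i}{t}.\ }
\end{equation}

\begin{defn}[Laguerre cell]
For $w\in\R^N$,
\[
\Lag_i(w)=\{x\in X\ |\ c(x,y_i)-w_i\le c(x,y_k)-w_k\ \ \forall k\}.
\]
\end{defn}

For any $\mu\in\mathcal P(\Omega)$ and $\beta>0$, the Schr\"odinger system
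\begin{equation}\label{schr}
e^{\beta\varphi(x)}=\int_\Omega e^{\beta(b(x,y)-u(y))}\dd\mu(y),\qquad e^{\beta u(y)}=\int_Xe^{\beta(b(x,y)-\varphi(x))}\dd\rho(x)
\end{equation}
has a continuous solution, unique up to $(\varphi+a,u-a)$ with $a\in\R$; see \cite{Nutz}. Both functions inherit the Lipschitz constant of $b$. By the Arzel\`a--Ascoli theorem and uniqueness, weak convergence of targets at fixed $\beta$ implies uniform convergence of the potentials, up to constants. These facts only require that $b$ be Lipschitz.

For a finite target, the equation $\nabla_\psi\Phi(\psi(t),t)=0$ is \eqref{schr} with $u(y_i)=-w_i(t)$. We say that $x\in X$ \emph{supports} $u$ at $y$ if $y$ minimizes $u-b(x,\cdot)$ over $\Omega$. Thus $-u$ is $c$-concave exactly when $u$ is supported at every point, and a support at $y_i$ belongs to $\Lag_i(w(t))$.

\begin{rem}[Normalization]
In \eqref{w}, dividing by $t$ compensates for the factor $t$ in front of the cost. Subtracting $(1-t)\log\mu_i$ amounts to taking the entropy relative to $\rho\otimes\mu$. Without this subtraction our question has a negative answer for every cost. Indeed $|w_i-w_k|\le C$, so for fixed $t<1$ the cells $\Lag_i(\psi(t))$ and $\Lag_i(\psi(t)/t)$ are empty once $\mu_i/\mu_k$ is small enough.
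\end{rem}

\subsection{Preliminary results on the MTW condition}

For $y,y'\in\Omega$ and $\eta\in\R^n$, we define two functions of $p=p_y(x)\in X_y$:
\[
A_{y,\eta}(p)=D^2_{yy}b(x,y)(\eta,\eta),\qquad H_{y,y'}(p)=b(x,y')-b(x,y).
\]

\begin{defn}[Weak MTW condition]
The cost satisfies (MTW) if $D^2A_{y,\eta}(p)(z,z)\ge0$ for all $y\in\Omega$, $p\in X_y$ and $z,\eta\in\R^n$ with $z\cdot\eta=0$.
\end{defn}

This condition is unchanged when the roles of $x$ and $y$ are exchanged \cite{MTW,KM}. Applying it to $z-(z\cdot\eta)\eta$ gives, for $|\eta|=1$ and all $z$,
\begin{equation}\label{split}
D^2A_{y,\eta}(z,z)\ge2(z\cdot\eta)\,D^2A_{y,\eta}(z,\eta)-C(z\cdot\eta)^2 .
\end{equation}
A curve $(y_r)_{r\in[0,1]}$ is a \emph{$c$-segment with respect to $x_0$} if $r\mapsto q_{x_0}(y_r)$ is affine. The following form of Loeper's maximum principle is known \cite{Loe,KM,Vil}; we recall the proof.

\begin{lem}\label{lem:loeper}
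Assume (MTW). Let $y_r$ be a $c$-segment with respect to $x_0$, and let $h_x(r)=b(x,y_r)-b(x_0,y_r)$ for $x\in X$. Then $h_x''\ge-C|h_x'|$. In particular, $h_x$ is quasi-convex, and it is non-decreasing if $h_x'(0)=0$. The same conclusions hold for $H_{y,y'}$ along segments of $X_y$.
\end{lem}

\begin{proof}
Fix $r$, and put $p=p_{y_r}(x)$ and $p^0=p_{y_r}(x_0)$. Then $h_x'(r)=(p-p^0)\cdot\dot y_r$, while $h_x''(r)$ is $A_{y_r,\dot y_r}(p)$ plus an affine function of $p$. As a function of $p$, $h_x''(r)$ vanishes at $p^0$ together with its gradient, because $q_{x_0}(y_r)$ is affine in $r$. By \eqref{split} and homogeneity, $D^2A_{y,\eta}(z,z)\ge-C|z||\eta||z\cdot\eta|$ for all $z,\eta$. Taylor's formula on $[p^0,p]$ now gives the inequality. By Gr\"onwall's lemma, $h_x'$ stays non-negative once it is non-negative. The last statement follows by symmetry.
\end{proof}

The next result describes the equality case. The value $1$ in its conclusion is exactly what Section \ref{sec:hess} requires.

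\begin{proposition}[Rigidity]\label{prop:rigid}
Assume (MTW). Suppose that $H_{y,y'}$ is constant on a segment $[s,s+\xi]\subset X_y$ with $\xi\ne0$, and that $\nabla H_{y,y'}(s)=T\eta$ with $|\eta|=1$ and $T\neq0$. Then there is $\ell\in\R$ such that
\[
D^2A_{y,\eta}(s+\sigma\xi)(\xi,\eta)=2\ell\quad\forall\sigma\in[0,1],\qquad\text{and}\qquad\ell\,T<1 .
\]
\end{proposition}

The proof uses only (H2), (H3) and Lemma \ref{lem:loeper}, and is given in Appendix \ref{app}.

\section{A Hessian bound which is uniform in the target}\label{sec:hess}

For the mass estimates we need to allow a perturbation. Given a solution of \eqref{schr} and a Borel function $f$ on $X$ with $|f-1|\le\frac12$, let
\[
u^f(y)=\frac1\beta\log\int_Xe^{\beta(b(\cdot,y)-\varphi)}f\,\dd\rho,\qquad P^f_y=e^{\beta(b(\cdot,y)-\varphi-u^f(y))}f\rho\ \in\mathcal P(X).
\]
For $f=1$ we recover $u$, and we then drop the superscript. Regard $p=p_y(x)$ as a random vector under $P^f_y$, with mean $\bar p\in X_y$. Differentiating under the integral gives $\nabla u^f(y)=\bar p$ and
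\begin{equation}\label{J}
\begin{split}
J^f(y,\eta)&:=D^2u^f(y)(\eta,\eta)-A_{y,\eta}(\bar p)\\
&=\E\,A_{y,\eta}(p)-A_{y,\eta}(\bar p)+\beta\,\Var(p\cdot\eta).
\end{split}
\end{equation}
For the quadratic cost only the variance is present, and Chewi and Pooladian \cite{CP} bound it from below by the Cram\'er--Rao inequality. Step 3 below is a one-sided argument in the same spirit.

\begin{thm}\label{thm:hess}
Assume (H1)--(H3) and (MTW). There are $\beta_0\ge1$ and $\theta\in(0,\frac12]$ such that
\[
J^f(y,\eta)\ge\theta\Big(\beta\,\Var(p\cdot\eta)+\frac{|\eta|^2}\beta\Big)
\]
for all $\beta\ge\beta_0$, $\mu\in\mathcal P(\Omega)$, $y\in\Omega$, $\eta\in\R^n$, and all $f$ with $|f-1|\le\theta$.
\end{thm}

\begin{proof}
Otherwise the inequality fails along sequences $\beta_k\to\infty$, $\theta_k\to0$, $\mu^k$, $f_k$, $y_k$, $\eta_k$, with $|\eta_k|=1$ and $|f_k-1|\le\theta_k$. We write $\varphi_k,u_k,P_k,\bar p_k,J_k$ for the corresponding objects and normalize $\min\varphi_k=0$. After extraction, $y_k\to y$, $\eta_k\to\eta$, $\bar p_k\to\bar p$, and $\varphi_k\to\varphi$, $u_k\to u$ uniformly.

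Since $\rho$ has full support, the second equation in \eqref{schr} gives $u(y')=\max_x[b(x,y')-\varphi(x)]$. Hence
\[
\mathcal D(x,y'):=\varphi(x)+u(y')-b(x,y')\ge0 .
\]
Since each $\mu^k$ is a probability measure, the first equation gives $\varphi(x)\le\max_{y'}[b(x,y')-u(y')]$, and equality follows from $\mathcal D\ge0$. Consequently the set
\begin{equation}\label{K}
K:=p_y\big(\{\mathcal D(\cdot,y)=0\}\big)=\bigcap_{y'\in\Omega}\{H_{y,y'}\le u(y')-u(y)\}
\end{equation}
is convex, by Lemma \ref{lem:loeper}. Symmetrically, if $\Gamma(x)=\{\mathcal D(x,\cdot)=0\}$, then $q_x(\Gamma(x))$ is convex.

\medskip\noindent\emph{Step 1: the limiting inequality.}
Let $U=\beta_k(p-\bar p_k)\cdot\eta_k$ and
\[
\lambda_k(p)=-\int_0^1(1-r)\,D^2A_{y_k,\eta_k}\big(\bar p_k+r(p-\bar p_k)\big)(p-\bar p_k,\eta_k)\,\dd r .
\]
Define the continuous function $\lambda$ on $X_y$ by the same formula with $y,\eta,\bar p$. The $\lambda_k$ are uniformly bounded, and $\lambda_k(p_k)\to\lambda(p)$ whenever $X_{y_k}\ni p_k\to p$. Taylor's formula at $\bar p_k$, together with \eqref{split} and \eqref{J}, gives
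\[
\theta_k(\E U^2+1)>\beta_kJ_k\ge\E\big[(1-C/\beta_k)U^2-2\lambda_k(p)U\big].
\]
Hence $\E U^2$ is bounded. After a further extraction, the law of $(p,U)$ under $P_k$ converges weakly to a probability measure $Q$ with $\int U^2\dd Q<\infty$. By lower semicontinuity and the uniform integrability of $U$,
\[
\int\big(U^2-2\lambda(p)U\big)\,\dd Q\le0 .
\]
Let $P$ be the first marginal of $Q$, and let $M(p)$ and $V(p)$ be the conditional mean and variance of $U$ given $p$. The last integral equals $\int[V+(M-\lambda)^2-\lambda^2]\,\dd P$, so
\begin{equation}\label{limit}
\int(V-\lambda^2)\,\dd P\le0 .
\end{equation}
The density of $P_k$ with respect to $\rho$ is $e^{-\beta_k(\mathcal D(\cdot,y)+o(1))}$, uniformly on $X$. Thus $P$ is supported in $K$, and its barycenter $\bar p$ lies in $K$. Since $\E U^2$ is bounded, $P$ is also supported in the hyperplane $(p-\bar p)\cdot\eta=0$.

We will show that every $s\in\operatorname{supp}P$ has a neighbourhood on which $V>\lambda^2$ holds $P$-almost everywhere. This contradicts \eqref{limit}.

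\medskip\noindent\emph{Step 2: choice of a direction.}
Fix such an $s$, let $x=p_y^{-1}(s)$, and set
\[
\mathcal C=\{\nabla H_{y,y'}(s)\ |\ y'\in\Gamma(x)\}.
\]
This is an affine image of $q_x(\Gamma(x))$, so it is compact and convex. It contains $0$ because $y\in\Gamma(x)$. We claim that some $v\in\R^n$ satisfies
\begin{equation}\label{v}
\max_{\zeta\in\mathcal C}v\cdot\zeta<1,\qquad|v\cdot\eta|>|\lambda(s)|,\qquad s+\epsilon v\in\operatorname{int}X_y\ \text{ for some }\epsilon>0 .
\end{equation}
If $\lambda(s)=0$, take a small positive multiple of $p^*-s$, where $p^*\in\operatorname{int}X_y$ and $(p^*-s)\cdot\eta\neq0$.

Suppose now that $\lambda(s)\ne0$. Then $\xi=\bar p-s$ is non-zero and orthogonal to $\eta$. For $y'\in\Gamma(x)$ we have $H_{y,y'}(s)=u(y')-u(y)$, so \eqref{K} gives
\begin{equation}\label{below}
H_{y,y'}\le H_{y,y'}(s)\quad\text{on }[s,\bar p].
\end{equation}
Assume that $\nabla H_{y,y'}(s)=T\eta$ for some $y'\in\Gamma(x)$ and $T\ne0$. By Lemma \ref{lem:loeper}, $H_{y,y'}$ is non-decreasing from $s$ to $\bar p$, hence constant by \eqref{below}. Proposition \ref{prop:rigid} applies, and
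\[
\lambda(s)=\int_0^1(1-r)\,2\ell\,\dd r=\ell,\qquad\text{so that}\qquad\lambda(s)\,T<1 .
\]
This proves that $\eta/\lambda(s)\notin\mathcal C$. By separation, and since $0\in\mathcal C$, there is $v_0$ with
\[
\max_{\zeta\in\mathcal C}v_0\cdot\zeta<1<v_0\cdot\eta/\lambda(s).
\]
By \eqref{below}, $\xi\cdot\zeta\le0$ for all $\zeta\in\mathcal C$. Therefore $v=v_0+R\xi$ has the first two properties in \eqref{v} for every $R>0$. As $R\to\infty$, the point $s+v/(2R)$ tends to $(s+\bar p)/2$, which is interior to $X_y$ by (H3). This gives the third property.

\medskip\noindent\emph{Step 3: the variance bound.}
The Lebesgue density of $p$ under $P_k$ has the form $d_k=\varrho_ke^{-\beta_k\Theta_k}$ on $X_{y_k}$, and is zero elsewhere. Here $\varrho_k$ is a constant multiple of $f_k\rho/|\det D^2_{xy}b(\cdot,y_k)|$, read in the chart $p_{y_k}$, and
\[
\Theta_k(p)=\frac1{\beta_k}\log\int e^{\beta_k(H_{y_k,y'}(p)-u_k(y'))}\dd\mu^k(y').
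\]
The gradient $\nabla\Theta_k(p)$ is the average of $\nabla H_{y_k,y'}(p)$ against a probability measure in $y'$. As $k\to\infty$ and $p\to s$, this measure has density $e^{-\beta_k(\mathcal D(x,\cdot)+o(1))}$ with respect to $\mu^k$, so it concentrates on $\Gamma(x)$. Moreover, the convex sets $X_{y_k}$ converge to $X_y$ in the Hausdorff distance.

Put $L=v\cdot\eta$. By \eqref{v}, there is an open ball $B$ centred at $s$, with concentric double $2B$, such that for large $k$
\[
v\cdot\nabla\Theta_k\le1\ \text{ on }2B\cap X_{y_k},\qquad B+\epsilon v\subset X_{y_k},\qquad|\lambda|<|L|\ \text{ on }B\cap X_y .
\]
Fix $a>0$. For large $k$ and $p\in B\cap X_{y_k}$, convexity shows that the segment from $p$ to $p+av/\beta_k$ lies in $2B\cap X_{y_k}$. By (H1) and $f_k\to1$, the ratio of the values of $\varrho_k$ at its endpoints tends to $1$ uniformly. Therefore
\[
d_k(p+av/\beta_k)\ge(1-o(1))\,e^{-a}\,d_k(p)\qquad\text{on }B .
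\]
This translation moves $p$ by $o(1)$ and $U$ by $aL+o(1)$. Changing variables and letting $k\to\infty$, we obtain
\[
\int\chi(p,U)\,\dd Q\ge e^{-a}\int\chi(p,U+aL)\,\dd Q
\]
for all non-negative $\chi\in\mathcal C_c(B\times\R)$. This is an inequality between finite measures on $B\times\R$, so it extends to non-negative Borel functions. Taking $\chi=\mathbf 1_E(p)(U-M(p)+L)^2$, with $E\subset B$ Borel, gives
\[
\int_E(V+L^2)\,\dd P\ge e^{-a}\int_E\big(V+(1+a)^2L^2\big)\dd P .
\]
The two sides agree at $a=0$, and differentiating there yields $\int_E(V-L^2)\,\dd P\ge0$. Thus $V\ge L^2>\lambda^2$ holds $P$-almost everywhere on $B$, as required.
\end{proof}

\subsection{Strong $c$-concavity}

Passing from a Hessian inequality to a global support along $c$-segments is a standard use of (MTW); see \cite{Vil}, and \cite{GMT} for strong $c$-concavity. We also keep track of the gain at an atom of the target.

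\begin{proposition}\label{prop:gap}
In the setting of Theorem \ref{thm:hess}, let $y_0\in\Omega$, $m=\mu(\{y_0\})$ and $x^f=p_{y_0}^{-1}(\nabla u^f(y_0))$. For $y\in\Omega$ and $d=|y-y_0|$,
\begin{equation}\label{gap}
\big[u^f(y)-b(x^f,y)\big]-\big[u^f(y_0)-b(x^f,y_0)\big]\ge\kappa\Big(\frac{d^2}\beta+md\,\min\{1,\beta md\}\Big).
\end{equation}
In particular, the left side is at least $\kappa(m+\beta^{-1})d^2$.
\end{proposition}

\begin{proof}
Let $y_r$ be the $c$-segment from $y_0$ to $y$ with respect to $x^f$, so that $|\dot y_r|\ge\kappa d$. Set $h(r)=u^f(y_r)-b(x^f,y_r)$ and $J(r)=J^f(y_r,\dot y_r)\ge0$. For fixed $r$, apply Lemma \ref{lem:loeper} with $x_0=x^f$ and $x=p_{y_r}^{-1}(\nabla u^f(y_r))$. We get $h'(r)=h_x'(r)$ and
\[
h''(r)=J(r)+h_x''(r)\ge J(r)-C|h'(r)| .
\]
Since $h'(0)=0$, Gr\"onwall's lemma gives $h'(r)\ge e^{-C}\int_0^rJ$, and so
\begin{equation}\label{intJ}
h(1)-h(0)\ge\kappa\int_0^{1/2}J(r)\,\dd r .
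\end{equation}
Theorem \ref{thm:hess} now yields the term $d^2/\beta$.

For the other term, assume $m>0$ and let $S(r)$ be the standard deviation of $p_{y_r}\cdot\dot y_r$ under $P^f_{y_r}$. The $r$-derivative of the logarithm of the density of this measure is $\beta(p-\bar p)\cdot\dot y_r$. Hence
\[
\|P^f_{y_r}-P^f_{y_0}\|_{L^1}\le\beta\int_0^rS .
\]
Let $r_1\le\frac12$ be maximal with $\beta\int_0^{r_1}S\le1$. For $r\le r_1$, the minimum of these two measures has mass at least $\frac12$. The first equation in \eqref{schr} gives $m\,e^{\beta(b(\cdot,y_0)-\varphi-u(y_0))}\le1$, so this minimum has Lebesgue density at most $C/m$. In the chart $p_{y_r}$, the measure $P^f_{y_r}$ therefore has mass at least $\frac14$ outside any slab of width $\kappa m$. It follows that $S(r)\ge\kappa md$ on $[0,r_1]$, and
\[
\int_0^{r_1}J\ge\theta\beta\int_0^{r_1}S^2\ge\kappa md\cdot\beta\int_0^{r_1}S\ge\kappa md\min\{1,\beta md\}.
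\]
In the last step, either $\beta\int_0^{r_1}S=1$ or $r_1=\frac12$. This proves \eqref{gap}. The final assertion follows from $d\le C$ and $d^2/\beta+\beta m^2d^2\ge2md^2$.
\end{proof}

\section{A characterization of the weak MTW condition}\label{sec:main}

We first treat necessity, under weaker hypotheses. In the next two statements we assume only that $\rho$ has support $X$, that $c$ is $\mathcal C^1$ near $X\times\Omega$, and that the maps $p_y$ are injective.

\begin{lem}\label{lem:empty}
Fix $t\in(0,1)$. Suppose that for some $\mu\in\mathcal P(\Omega)$ the potential $u$ has no support at a point $y_0$. Then there is a finite target with equal weights for which a Laguerre cell of $w(t)$ is empty.
\end{lem}

\begin{proof}
By compactness of $X$, there are $y_1,\dots,y_l\in\Omega$ such that
\[
\max_{1\le j\le l}\,[b(x,y_j)-u(y_j)]>b(x,y_0)-u(y_0)\qquad\forall x\in X .
\]
This persists under uniformly small changes of $u$. Approximate $\mu$ weakly by uniform measures on finite sets containing $y_0,\dots,y_l$. Their potentials converge uniformly to $u$ up to constants, so the cell of $y_0$ is eventually empty.
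\end{proof}

\begin{proposition}\label{prop:nec}
Suppose that $c$ is $\mathcal C^4$ near an interior point $(x_0,y_0)$, with $\det D^2_{xy}c(x_0,y_0)\ne0$. Suppose also that $D^2A_{y_0,\eta}(p^0)(z,z)<0$ for some $z\perp\eta$, where $p^0=p_{y_0}(x_0)$. Then for every sufficiently large $\beta$ there is a target for which $-u$ is not $c$-concave.
\end{proposition}

\begin{proof}
Write $A=A_{y_0,\eta}$, and shrink $z$ so that $A(p^0\pm z)<A(p^0)\pm z\cdot\nabla A(p^0)$. Set
\[
x_\pm=p_{y_0}^{-1}(p^0\pm z),\qquad b_x=b(x,\cdot)-b(x,y_0),\qquad u_*=\max\{b_{x_+},b_{x_-}\}.
\]
Along the curve $y_0+r\eta-\frac{r^2}2\nabla A(p^0)$ we have, for small $r\ne0$,
\[
b_{x_\pm}-b_{x_0}=\frac{r^2}2\big[A(p^0\pm z)-A(p^0)\mp z\cdot\nabla A(p^0)\big]+o(r^2)<0 .
\]
So $x_0$ does not support $u_*$ at $y_0$. Now define
\[
e^{\beta\varphi_\beta}=\int_\Omega e^{\beta(b-u_*)}\dd y,\qquad e^{\beta u_\beta}=\int_Xe^{\beta(b-\varphi_\beta)}\dd\rho,\qquad\dd\mu^\beta=e^{\beta(u_\beta-u_*)}\dd y .
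\]
By Fubini's theorem $\mu^\beta$ is a probability measure, and $(\varphi_\beta,u_\beta)$ solves \eqref{schr} for it. As $\beta\to\infty$, we have uniformly $\varphi_\beta\to\varphi_*:=\max_y(b-u_*)$ and $u_\beta\to\max_x(b-\varphi_*)=u_*$.

Suppose that $u_\beta$ is supported everywhere along a sequence $\beta\to\infty$. On a small closed ball around $y_0$,
\[
u_*(y)\ge\tfrac12(b_{x_+}+b_{x_-})(y)\ge p^0\cdot(y-y_0)-C|y-y_0|^2,
\]
with equality at $y_0$. Hence minimizers $y_\beta$ of $u_\beta(y)-p^0\cdot y+(C+1)|y-y_0|^2$ on this ball tend to $y_0$, and $\nabla u_\beta(y_\beta)\to p^0$. A support $x_\beta$ at $y_\beta$ satisfies $p_{y_\beta}(x_\beta)=\nabla u_\beta(y_\beta)$, so $x_\beta\to x_0$ by injectivity. In the limit $x_0$ supports $u_*$ at $y_0$, a contradiction.
\end{proof}

\begin{thm}[Non-vanishing of Laguerre cells]\label{thm:main}
Under (H1)--(H3), the following are equivalent.
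\begin{itemize}
\item[(i)] The cost satisfies (MTW).
\item[(ii)] There is $t_0<1$ such that, for every finite target in $\Omega$ and every $t\in[t_0,1)$, all the cells $\Lag_i(w(t))$ have positive mass.
\item[(iii)] There is $\beta_0$ such that $-u$ is $c$-concave for every $\mu\in\mathcal P(\Omega)$ and every $\beta\ge\beta_0$.
\end{itemize}
If they hold, there are $t_0<1$ and $\kappa>0$, depending only on $c,X,\Omega,\rho$, such that for $t\in[t_0,1)$ and $\delta_i=\min_{j\ne i}|y_i-y_j|$,
\begin{align}
\rho(\Lag_i(w(t)))&\ge\kappa\,[\delta_i(\mu_i+1-t)]^n,\label{mass1}\\
\rho(\Lag_i(w(t)))&\ge\kappa\,\mu_i\qquad\text{if }1-t\le\delta_i\mu_i .\label{mass2}
\end{align}
If they fail, then at every time close enough to $1$ some target with equal weights has an empty cell.
\end{thm}

\begin{proof}
If (i) fails, it fails at an interior point by continuity. Proposition \ref{prop:nec} and Lemma \ref{lem:empty} then give the last assertion and show that (ii) and (iii) fail.

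Assume (i). Take $\beta_0$ from Theorem \ref{thm:hess}, and let $t_0=\beta_0/(1+\beta_0)\ge\frac12$. Proposition \ref{prop:gap} with $f=1$ gives (iii). For a finite target, it also gives $x_i\in X$ such that
\[
[c(x_i,y_j)-w_j]-[c(x_i,y_i)-w_i]\ge\kappa(\mu_i+1-t)|y_i-y_j|^2\qquad\forall j .
\]
The set $X$ is a bi-Lipschitz image of a convex body. Hence $c(\cdot,y_j)-c(\cdot,y_i)$ is $C|y_i-y_j|$-Lipschitz on $X$, and balls of radius $r\le C$ centred in $X$ have mass at least $\kappa r^n$. The $i$-th cell therefore contains every point of $X$ within distance $\kappa\delta_i(\mu_i+1-t)$ of $x_i$. This proves \eqref{mass1} and (ii).

Suppose now that $1-t\le\delta_i\mu_i$, so that $\beta\mu_i|y_i-y_j|\ge\frac12$ for $j\ne i$. With $y_0=y_i$ and $y=y_j$, the right side of \eqref{gap} is at least $\kappa_1/\beta$ for a constant $\kappa_1>0$. Put $\theta_1=\frac12\min\{\theta,\kappa_1\}$, and take expectations under $P_{y_i}$. For Borel $g$ with $|g|\le1$, let $f=1+\theta_1(g-\E g)$. Then
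\[
u^f(y_i)=u(y_i),\qquad u^f(y_j)\le u(y_j)+\kappa_1/\beta ,
\]
so \eqref{gap} shows that $x^f\in\Lag_i(w(t))$. Since $p_{y_i}(x^f)=\E[fp]$, we conclude that
\[
p_{y_i}\big(\Lag_i(w(t))\big)\supset\bar p+\theta_1Z,\qquad Z=\big\{\E[g\,(p-\bar p)]\ \big|\ |g|\le1\big\}.
\]
The set $Z$ is the symmetric convex body with support function $\eta\mapsto\E|(p-\bar p)\cdot\eta|$. We bound its volume by a crude form of the Busemann--Petty centroid inequality. By John's theorem, after a volume-preserving linear map we have $B(0,R)\subset Z\subset\overline B(0,\sqrt nR)$ for some $R$. Then $\E|p-\bar p|\le n^{3/2}R$, so $p$ lies in a ball of radius $2n^{3/2}R$ with probability at least $\frac12$. Its density is at most $C/\mu_i$, whence $R^n\ge\kappa\mu_i$. This proves \eqref{mass2}.
\end{proof}

\begin{rem}[Numerical trajectories]
Any $\widehat\psi\in\R^N$ is the exact solution at time $t$ for the weights $\widehat\mu=\mu+\nabla_\psi\Phi(\widehat\psi,t)$. Since $t_0$ does not depend on the target, under (MTW) all cells of $(\widehat\psi-(1-t)\log\widehat\mu)/t$ have positive mass for $t\ge t_0$. The output of an ODE solver thus gives an admissible starting point for the algorithm of \cite{KMT}, whatever its time discretization error. The constants $t_0$ and $\kappa$ come from a compactness argument, and we do not obtain explicit values for them.
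\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Powers of the Euclidean distance}

Let $c=|x-y|^\gamma/\gamma$ with $\gamma>1$, let $X$ be a convex body, and assume (H1).

If $\gamma=2$, then $A_{y,\eta}$ is constant and $J=\beta\Var(p\cdot\eta)>0$ for $\eta\neq0$. This is the familiar strict convexity of $u+|y|^2/2$ on $\R^n$. The barycenter of $P_{y_i}$ then satisfies the inequalities defining $\Lag_i(w(t))$ strictly, so no cell vanishes at any $t\in(0,1)$. The vanishing seen in \cite[Figure 1]{NOP} is therefore removed by the normalization \eqref{w}.

If $\gamma\ne2$ and $n\ge2$, the normalization does not prevent cells from vanishing. With $m=\frac{\gamma-2}{\gamma-1}<1$ and $|\eta|=1$,
\[
A_{y,\eta}(p)=-|p|^m-(\gamma-2)|p|^{m-2}(p\cdot\eta)^2 .
\]
For a unit vector $z\perp\eta$ and $p=\omega z+\sqrt{1-\omega^2}\,\eta$, this gives
\[
D^2A_{y,\eta}(p)(z,z)=m\big[-1+(2-m)\omega^2+\gamma(1-\omega^2)\big(1-(4-m)\omega^2\big)\big].
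\]
The values at $\omega=0$ and $\omega^2=1/(4-m)$ are $m(\gamma-1)$ and $-2m/(4-m)$, which have opposite signs. We recover the known failure of (MTW), and by homogeneity and rotation invariance it occurs at every pair $x_0\ne y_0$. By Proposition \ref{prop:nec} and Lemma \ref{lem:empty}, at every time close to $1$ some target with equal weights has an empty cell. This applies to the quartic cost on the unit square with uniform source used in \cite{NOP}.

\subsection{A discontinuous source}

The basic hypothesis in \cite{NOP} is that the density of $\rho$ be bounded above and below. This does not suffice for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:rough}
Let $X=\Omega=\overline B(0,R)\subset\R^2$ with $R$ small, and
\[
c(x,y)=\log(1-x_2y_2)-\log(1+x_1y_1).
\]
Then (H2), (H3) and (MTW) hold. There are a source density taking only two positive values and times $t_k\to1$ such that, at each $t_k$, some target with equal weights has an empty cell.
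\end{proposition}

\begin{proof}
After rescaling to the unit disc, the maps $p_y$ and $q_x$ tend to the identity in $\mathcal C^2$ as $R\to0$. This gives (H2) and (H3). A direct computation gives
\[
A_{y,\eta}(p)=(p_2\eta_2)^2-(p_1\eta_1)^2=(p\cdot\eta)(p_2\eta_2-p_1\eta_1).
\]
This is affine on lines orthogonal to $\eta$, so (MTW) holds.

Put $a=x_1+x_2$, $s=x_2-x_1$ and $\beta_k=k!$. Consider the disjoint double wedges
\[
W_k=\{x\in X\ |\ s\ne0,\ \tfrac13\le-\beta_ka/s\le\tfrac23\},\qquad k\ge3 .
\]
Let $\rho$ be proportional to $1+M\sum_k\mathbf 1_{W_k}$, and let $\mu$ be uniform on the two points $y_\pm=\pm\frac R2(1,1)$. The data are invariant under $(x,y)\mapsto(-x,-y)$, so $u(y_+)=u(y_-)$, and we normalize this value to $0$. Then
\[
e^{\beta\varphi}=\tfrac12\big(e^{\beta b(\cdot,y_+)}+e^{\beta b(\cdot,y_-)}\big),\qquad b(x,y_\pm)=\log\Big(1\pm\frac{Ra}{2\mp Rx_2}\Big).
\]
With $U=\beta a$, it follows that $e^{-C|U|}\le e^{-\beta\varphi}\le2e^{-\kappa|U|}$. Here and below the constants depend only on $R$.

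At $y=0$ we have $p_0(x)=x$, and $P_0$ is even and proportional to $e^{-\beta\varphi}\rho$. For $\eta=(1,1)$, formula \eqref{J} becomes $\beta J(0,\eta)=\E[U^2+Us]$. At $\beta=\beta_k$, this has the sign of
\[
\int(U^2+Us)\,e^{-\beta_k\varphi}\Big(1+M\sum_l\mathbf 1_{W_l}\Big)\dd s\,\dd U .
\]
The term $1$ contributes at most $C$. On $W_k$ we have $U^2+Us\le-\frac29s^2$, which contributes at most $-\kappa M$. On $W_l$ with $l>k$ the integrand is non-positive. On the union of the $W_l$ with $l<k$ we have $|s|\le3|U|/k$, which contributes at most $CM/k$.

Fixing $M$ large, we get $J(0,\eta)<0$ for all large $k$. A support at the interior point $0$ would force $J(0,\eta)\ge0$. So there is none, and Lemma \ref{lem:empty} concludes the proof.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:rigid}}\label{app}

We apply the following lemma in three different charts.

\begin{lem}\label{lem:proj}
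Let $Z$ be a strictly convex body. Let $W$ be $\mathcal C^1$ near $Z$ and quasi-convex on $Z$, with $\nabla W\ne0$ on $Z$. If $W$ is constant on a segment $z_\sigma=(1-\sigma)z_0+\sigma z_1$ of $Z$ with $z_0\ne z_1$, then for some $\alpha>-1$
\[
\nabla W(z_\sigma)=\frac{\nabla W(z_0)}{1+\alpha\sigma},\qquad\sigma\in[0,1].
\]
\end{lem}

\begin{proof}
For $0<\sigma<1$, the point $z_\sigma$ is interior to $Z$. The convex set $Z\cap\{W\le W(z_0)\}$ has a unique supporting half-space there, with outer normal $\nabla W(z_\sigma)$. The boundary of this half-space contains the whole segment, so the half-space does not depend on $\sigma$. By continuity, $\nabla W(z_\sigma)=g(\sigma)\nu$ on $[0,1]$, with $|\nu|=1$ and $g>0$.

Given $0<\sigma_1<\sigma_2<1$, let $a$ be the affine function with $ag=1$ at $\sigma_1$ and $\sigma_2$. For small $\epsilon>0$, the two segments $z_\sigma\pm\epsilon a(\sigma)\nu$, $\sigma\in[\sigma_1,\sigma_2]$, lie in $Z$. On them, $W=W(z_0)\pm\epsilon ag+o(\epsilon)$. Quasi-convexity gives both $ag\le1$ and $-ag\le-1$. Hence $1/g$ is affine, and it is positive on $[0,1]$.
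\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
Changing the sign of $\eta$ changes the signs of both $T$ and $\ell$, so we may assume $T>0$. The hypotheses imply $\xi\cdot\eta=0$.

Let $x_0=p_y^{-1}(s)$. We use the coordinates $p=p_y(x)-s$ for $x\in X$, and $q=\nabla H_{y,\tilde y}(s)$ for $\tilde y\in\Omega$. The latter is an invertible affine function of $q_{x_0}(\tilde y)$, and its differential at $\tilde y=y$ is the identity. The function
\[
\mathcal B(p,q)=b(x,\tilde y)-b(x,y)-b(x_0,\tilde y)+b(x_0,y)
\]
is $\mathcal C^3$, and it is quasi-convex in each variable by Lemma \ref{lem:loeper}. It satisfies
\begin{equation}\label{normal}
\mathcal B(p,0)=\mathcal B(0,q)=0,\qquad\nabla_p\mathcal B(0,q)=q,\qquad\nabla_q\mathcal B(p,0)=p .
\end{equation}

For $\sigma\in[0,1]$, the function $\tau\mapsto\mathcal B(\sigma\xi,\tau\eta)$ has zero derivative at $0$, so it is non-decreasing by Lemma \ref{lem:loeper}. It vanishes at $0$ and at $T$, hence on $[0,T]$. We may therefore apply Lemma \ref{lem:proj} to $\mathcal B(\cdot,\tau\eta)$ for $\tau>0$ and to $\mathcal B(\sigma\xi,\cdot)$ for $\sigma>0$; their gradients do not vanish, by the injectivity in (H2). At the point $(\sigma\xi,\tau\eta)$ we find
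\begin{equation}\label{FG}
\nabla_p\mathcal B=F\eta,\quad F=\frac\tau{1+\sigma\alpha(\tau)},\qquad\qquad\nabla_q\mathcal B=G\xi,\quad G=\frac\sigma{1+\tau\alpha^*(\sigma)},
\end{equation}
for some functions $\alpha,\alpha^*$ with $\alpha>-1$. The functions $F,G$ are $\mathcal C^2$ on $[0,1]\times[0,T]$, and \eqref{normal} gives
\[
F(\sigma,0)=G(0,\tau)=0,\qquad\partial_\tau F(\sigma,0)=\partial_\sigma G(0,\tau)=1 .
\]
In particular, $\alpha(\tau)=\tau/F(1,\tau)-1$ extends to a $\mathcal C^1$ function on $[0,T]$ with $\alpha(0)=0$.

The function $\partial_\tau^2\mathcal B(p,\tau\eta)|_{\tau=0}$ equals $A_{y,\eta}(s+p)$ plus an affine function of $p$. Hence
\[
\eta\cdot\nabla A_{y,\eta}(s+\sigma\xi)+\text{const}=\partial_\tau^2F(\sigma,0)=-2\sigma\alpha'(0).
\]
This proves the first assertion, with $\ell=-\alpha'(0)$. The second is trivial if $\ell=0$. If $\ell\ne0$, it suffices to show that $\alpha$ is linear, since then $-\ell T=\alpha(T)>-1$.

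Fix $\tau\in(0,T]$, and let $y_\tau$ be the point with coordinate $q=\tau\eta$. The chart $\widehat p=\nabla_q\mathcal B(p,\tau\eta)$ is an invertible affine function of $p_{y_\tau}$. The function $W=-\mathcal B(\cdot,\tau\eta)$ is $b(\cdot,y)-b(\cdot,y_\tau)$ up to a constant, so it is quasi-convex in this chart. By \eqref{FG}, the points $p=\sigma\xi$ trace the segment $\widehat p=G(\sigma,\tau)\xi$, on which $W=0$. At these points
\[
\nabla_pW=-F\eta,\qquad\nabla_p(\widehat p\cdot\eta)=(\partial_\tau F)\,\eta,
\]
and $\partial_\tau F\ne0$ by (H2). Thus $\nabla_{\widehat p}W=-(F/\partial_\tau F)\,\eta$. By Lemma \ref{lem:proj},
\[
\frac{\partial_\tau F}F=\frac1\tau-\frac{\sigma\alpha'(\tau)}{1+\sigma\alpha(\tau)}
\]
is an affine function of $G(\cdot,\tau)$. Comparing values and derivatives at $\sigma=0$, we get
\[
\frac{\sigma\alpha'(\tau)}{1+\sigma\alpha(\tau)}=\alpha'(\tau)\,G(\sigma,\tau).
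\]
Setting $\sigma=1$ shows that $\alpha(\tau)=\tau\alpha^*(1)$ wherever $\alpha'(\tau)\ne0$. Since $\alpha'(0)\ne0$, the derivative $\alpha'$ is constant on the maximal interval containing $0$ on which it does not vanish. By continuity of $\alpha'$, this interval is $[0,T]$. Hence $\alpha$ is linear.
\end{proof}

\end{document}
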